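\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clf}{\hat{\phi}_{n,k}}
\newcommand{\estcorr}{\hat{\eta}_{\mathrm{corr}}}

\title{A Short Proof of Fast Rates for the Robust kNN Classifier\\
under Unknown Asymmetric Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification in a metric space when the training labels
have been flipped with unknown class-dependent probabilities. Under
identifiability, measure-smoothness and margin conditions, Reeve and Kab\'an
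proved that the Robust kNN classifier of Gao et al.\ converges at the optimal
noise-free rate, up to a logarithm. We give a short proof of their theorem,
under the same assumptions, for every $k$ and with smaller constants. It rests
on two observations. First, the classifier compares a kNN average with its own
mid-range, so it is unchanged by the affine map that makes the labels
unbiased. Second, the bias can be controlled one candidate neighbour at a time,
so the distance to the $k$-th neighbour never has to be analysed. Beyond
elementary probability, the proof uses only Hoeffding's inequality.
\end{abstract}

\section{Introduction}

Training labels are often wrong, and one class may be mislabelled more often
than the other. Such asymmetric noise moves the optimal decision threshold.
If the noise probabilities are known, the shift can be undone
\citep{natarajan2013}. If they are unknown, they can still be identified under
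an irreducibility condition \citep{scott2013,menon2015}, and estimated at the
parametric rate under a stronger form of that condition \citep{scott2015}.

The Robust kNN classifier of \citet{gao2018} reads the noise probabilities off
the smallest and largest values of a $k$ nearest neighbour regression estimate.
\citet[Theorem 4.3]{reeve2019a} showed that it achieves the minimax rate of the
noise-free problem, up to a logarithmic factor. Their proof bounds the mass of
the $k$-th neighbour ball, deduces a regression bound, deduces from this a bound
for estimating a maximum, and then carries three estimation errors through a
ratio. We know of no other proof of the theorem. The companion paper
\citep{reeve2019b}, which treats a different algorithm under different
assumptions, also estimates the function and its extrema in separate stages.

Here we prove the theorem directly. One lemma shows that a neighbourhood is
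very likely to be well behaved. One chain of inequalities then shows that a
point away from the decision boundary is very likely to be classified
optimally, and integrating over that point gives the risk bound.

\section{Problem Setup}

Let $(\X,\rho)$ be a metric space, and write $B_r(x)$ for the open ball of
radius $r$ about $x$. Let $(X,Y)$ be a random pair in $\X\times\{0,1\}$, let
$\mu$ be the law of $X$, and put $\eta(x):=\Prob[Y=1\mid X=x]$. A classifier
$\phi:\X\to\{0,1\}$ has risk $\risk(\phi):=\Prob[\phi(X)\neq Y]$. The two
possible predictions at $x$ err with probabilities $\eta(x)$ and $1-\eta(x)$,
and the Bayes classifier $\phi_*(x):=\one\{\eta(x)\geq 1/2\}$ incurs the smaller
of these. Hence
\begin{equation}\label{eq:excess}
\risk(\phi)-\risk(\phi_*)=\int_{\{\phi\neq\phi_*\}}|2\eta-1|\,d\mu .
\end{equation}

The learner sees $n$ independent copies $(X_i,\tilde Y_i)$ of $(X,\tilde Y)$,
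where, given $(X,Y)$, the label $\tilde Y$ equals $1-Y$ with probability $p_Y$
and equals $Y$ otherwise. The numbers $p_0,p_1$ are unknown. Writing
$b:=1-p_0-p_1$, we have
\begin{equation}\label{eq:affine}
\E[\tilde Y\mid X]=(1-p_1)\,\eta(X)+p_0\,(1-\eta(X))=p_0+b\,\eta(X).
\end{equation}

Fix $k\in[n]:=\{1,\dots,n\}$, and let $N(x)\subseteq[n]$ consist of the indices
of the $k$ sample points nearest to $x$. Ties may be broken by any rule that
depends only on $x$ and $X_1,\dots,X_n$, and we take this rule and $\rho$ to be
jointly measurable. The same conventions are implicit in \citet{reeve2019a}.
Algorithm~\ref{alg} is the classifier that they analyse.

\begin{algorithm}[H]
\caption{The Robust kNN classifier}\label{alg}
\begin{enumerate}
\item Form the averages $\estcorr(x):=\frac1k\sum_{j\in N(x)}\tilde Y_j$.
\item Set $\hat p_0:=\min_{i\in[n]}\estcorr(X_i)$ and
      $\hat p_1:=1-\max_{i\in[n]}\estcorr(X_i)$.
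\item Predict $\clf(x):=\one\{\estcorr(x)\geq(1+\hat p_0-\hat p_1)/2\}$.
\end{enumerate}
\end{algorithm}

\section{Approach -- roadmap}

The threshold in Algorithm~\ref{alg} is the midpoint of the smallest and
largest of the values $\estcorr(X_i)$. Applying an increasing affine map to all
the labels therefore changes no prediction. In the analysis we are free to pick
a map that the learner does not know. Assuming $b>0$, put
\[
Z_i:=\frac{\tilde Y_i-p_0}{b},\qquad
\hat\eta(x):=\frac1k\sum_{j\in N(x)}Z_j .
\]
Substituting $\estcorr=p_0+b\,\hat\eta$ into the algorithm gives the identity
\begin{equation}\label{eq:midrange}
\clf(x)=\one\Big\{2\hat\eta(x)\ \geq\
\min_{i\in[n]}\hat\eta(X_i)+\max_{i\in[n]}\hat\eta(X_i)\Big\}.
\end{equation}
Given the features, the $Z_i$ are independent, have means $\eta(X_i)$ by
\eqref{eq:affine}, and lie in an interval of length $1/b$. This length is all
that remains of the label noise. Our plan is to compare the two sides of the
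inequality in \eqref{eq:midrange} at a fixed point $x$, and then to integrate
over $x$.

\subsection{Main Assumptions and Relation to Previous Work}

The four assumptions are those of \citet{reeve2019a}.

\begin{assumption}[Noise level]\label{ass:noise}
The quantity $b=1-p_0-p_1$ is positive.
\end{assumption}

\begin{assumption}[Range]\label{ass:range}
On the support of $\mu$, the function $\eta$ has infimum $0$ and supremum $1$.
\end{assumption}

These two make the noise probabilities identifiable. The second is the form
given by \citet{menon2015} to the mutual irreducibility condition of
\citet{scott2013}.

\begin{assumption}[Measure-smoothness]\label{ass:smooth}
There are $\lambda,\omega>0$ such that, for all $x,x'\in\X$,
\[
|\eta(x)-\eta(x')|\leq\omega\cdot\mu\big(B_{\rho(x,x')}(x)\big)^{\lambda}.
\]
\end{assumption}

\begin{assumption}[Margin]\label{ass:margin}
There are $\alpha\geq0$ and $C_\alpha\geq1$ such that, for all $\xi>0$,
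\[
\mu\big(\{0<|\eta-1/2|<\xi\}\big)\leq C_\alpha\,\xi^{\alpha}.
\]
\end{assumption}

Assumption~\ref{ass:smooth} comes from \citet{chaudhuri2014} and
Assumption~\ref{ass:margin} from \citet{mammen1999}. With clean labels they give
kNN the rate $n^{-\lambda(\alpha+1)/(2\lambda+1)}$ \citep{chaudhuri2014}, which
matches the lower bound of \citet{audibert2007}.

Several ingredients of our proof are borrowed. The passage from $\tilde Y_i$ to
$Z_i$ is the unbiased correction of \citet{natarajan2013}, used here only in the
analysis. Looking at a neighbour of a point where $\eta$ is nearly extreme is
the idea behind Theorem 4.2 of \citet{reeve2019a}, and \citet{reeve2019b} note
that bias cannot push an average above the supremum. The passage from a
pointwise probability $\delta^2$ to a set of measure $\delta$ is taken from
\citet{chaudhuri2014}. A union bound over sets determined by a few sample points
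is familiar from sample compression \citep{littlestone1986,floyd1995}. Finally,
\citet{gyorfi2026}, who study kNN regression without distance ties, also write
the probability that a given candidate is selected as a binomial tail, and use
the same form of Chernoff's method as in \eqref{eq:candidate} below. Our
contribution is the short route to the theorem that these ingredients allow
once they are combined with \eqref{eq:midrange}.

\subsection{Notation and tools}

Fix $\delta\in(0,1)$ and put
\[
L:=\log\frac{18n}{\delta},\qquad
s:=\frac1b\sqrt{\frac Lk},\qquad
h:=\omega\Big(\frac{2k}{n}\Big)^{\lambda},\qquad
\Delta:=2(s+h).
\]
We shall use the inequality of \citet{hoeffding1963}: an average of $k$
independent random variables, each confined to an interval of length $\ell$,
differs from its mean by more than $t>0$ with probability at most
$2e^{-2kt^2/\ell^2}$.

Call a point $u\in\X$ \emph{good} for the sample if
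\[
\text{(i)}\ \ \max_{j\in N(u)}|\eta(X_j)-\eta(u)|\leq h
\qquad\text{and}\qquad
\text{(ii)}\ \ \Big|\hat\eta(u)-\frac1k\sum_{j\in N(u)}\eta(X_j)\Big|\leq s .
\]
By the triangle inequality, and because $\eta\leq1$, a good point satisfies
\begin{equation}\label{eq:good}
|\hat\eta(u)-\eta(u)|\leq s+h\qquad\text{and}\qquad\hat\eta(u)\leq1+s .
\end{equation}

\begin{lemma}\label{lem:good}
Let Assumptions \ref{ass:noise} and \ref{ass:smooth} hold, and let $k\geq8L$.
If $u$ is a deterministic point, or $u=X_i$ for a fixed $i\in[n]$, then $u$
fails to be good with probability at most $2(n+1)e^{-2L}$.
\end{lemma}

\begin{proof}
Given the features, $N(u)$ is fixed, so by Hoeffding's inequality (ii) fails
with probability at most $2e^{-2kb^2s^2}=2e^{-2L}$.

For (i), fix $j\in[n]$, condition on $u$ and $X_j$, and suppose that
$|\eta(X_j)-\eta(u)|>h$. By Assumption~\ref{ass:smooth}, the open ball
$B_{\rho(u,X_j)}(u)$ has mass $p>2k/n$. Let $M$ count the sample points in this
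ball. They are all strictly closer to $u$ than $X_j$ is, so $j\in N(u)$ forces
$M\leq k-1$. We have conditioned on at most two sample points, and the others
fall in the ball independently with probability $p$. By Markov's inequality,
\begin{equation}\label{eq:candidate}
\begin{split}
\Prob[\,j\in N(u)\mid u,X_j]
&\leq 2^{k-1}\,\E[2^{-M}\mid u,X_j]\leq 2^{k-1}(1-p/2)^{n-2}\\
&\leq 2^{k+1}e^{-np/2}\leq 2(2/e)^k\leq 2e^{-2L},
\end{split}
\end{equation}
where we used $1-p/2\geq1/2$ and $2/e<e^{-1/4}$. Summing over $j$ shows that (i)
fails with probability at most $2ne^{-2L}$.
\end{proof}

\section{Results}

\subsection{Pointwise classification}

\begin{theorem}[Pointwise classification bound]\label{thm:point}
Let Assumptions \ref{ass:noise}--\ref{ass:smooth} hold, and let $k\in[n]$. Every
$x\in\X$ with $|\eta(x)-1/2|>\Delta$ satisfies
$\Prob[\clf(x)\neq\phi_*(x)]\leq\delta^2$.
\end{theorem}

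\begin{proof}
The existence of such an $x$ forces $s<1/4$, and so $k>16L$. Suppose first that
$\eta(x)>1/2+\Delta$. By Assumption~\ref{ass:range} we can fix a point $z$ with
$\eta(z)<2\eta(x)-1-2\Delta$. By Lemma~\ref{lem:good}, the points
$x,z,X_1,\dots,X_n$ are all good, except with probability at most
$2(n+1)(n+2)e^{-2L}\leq12n^2e^{-2L}\leq\delta^2$.

When they are all good, take any $j\in N(z)$, so that $\eta(X_j)\leq\eta(z)+h$.
Then \eqref{eq:good} gives
\begin{equation}\label{eq:chain}
\begin{split}
\min_i\hat\eta(X_i)+\max_i\hat\eta(X_i)
&\leq\big(\eta(X_j)+s+h\big)+(1+s)\\
&\leq1+\eta(z)+\Delta\ <\ 2\eta(x)-\Delta\ \leq\ 2\hat\eta(x).
\end{split}
\end{equation}
By \eqref{eq:midrange}, $\clf(x)=1=\phi_*(x)$. If instead $\eta(x)<1/2-\Delta$,
the same argument applied to $1-Z_i$ and $1-\eta$ gives
$\min_i\hat\eta(X_i)+\max_i\hat\eta(X_i)>2\hat\eta(x)$, so $\clf(x)=0=\phi_*(x)$.
\end{proof}

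\subsection{Main result: Fast rates for the Robust kNN classifier}

The bounds \eqref{eq:original} and \eqref{eq:rate} below are the two assertions
of \citet[Theorem 4.3]{reeve2019a}, where the first is stated for
$4\log(3/\delta)+1\leq k\leq n/2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:noise}--\ref{ass:margin} hold. For all
$n\in\mathbb{N}$, $k\in[n]$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{align}
\risk(\clf)-\risk(\phi_*)
&\leq 2C_\alpha\,\Delta^{\alpha+1}+\delta \label{eq:sharp}\\
&\leq C_\alpha\Big(\frac{8}{1-p_0-p_1}\Big)^{\alpha+1}
\bigg[\sqrt{\frac{\log(18n/\delta)}{k}}
+2\omega\Big(\frac{2k}{n}\Big)^{\lambda}\bigg]^{\alpha+1}+\delta .
\label{eq:original}
\end{align}
In particular, let $n\geq5\,(10\,\omega^2)^{\frac1{2\lambda}}\log(18n/\delta)$
and $k=\lceil\kappa\rceil$, where
\[
\kappa:=\Big(\frac{\log(18n/\delta)}{2\omega^2}\Big)^{\frac1{2\lambda+1}}
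n^{\frac{2\lambda}{2\lambda+1}} .
\]
Then $k\in[n]$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\risk(\clf)-\risk(\phi_*)\leq
C_\alpha\bigg(\frac{2^{2\lambda+5}\,\omega^{\frac1{2\lambda+1}}}{1-p_0-p_1}
\bigg)^{\alpha+1}
\Big(\frac{\log(18n/\delta)}{n}\Big)^{\frac{\lambda(\alpha+1)}{2\lambda+1}}
+\delta .
\end{equation}
\end{theorem}

\begin{proof}
Let $W:=\{x:\clf(x)\neq\phi_*(x),\ |\eta(x)-1/2|>\Delta\}$.
Theorem~\ref{thm:point} and Fubini's theorem give $\E[\mu(W)]\leq\delta^2$, so by
Markov's inequality $\mu(W)\leq\delta$ with probability at least $1-\delta$. On
that event, \eqref{eq:excess} and Assumption~\ref{ass:margin} with
$\xi\downarrow\Delta$ yield
\[
\risk(\clf)-\risk(\phi_*)
\leq2\Delta\cdot\mu\big(\{0<|\eta-1/2|\leq\Delta\}\big)+\mu(W)
\leq2C_\alpha\Delta^{\alpha+1}+\delta .
\]
This is \eqref{eq:sharp}. It implies \eqref{eq:original}, because
$2\Delta^{\alpha+1}\leq(2\Delta)^{\alpha+1}$ and
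$2\Delta\leq(4/b)\big(\sqrt{L/k}+h\big)$.

It remains to substitute $k=\lceil\kappa\rceil$. Assumptions \ref{ass:range} and
\ref{ass:smooth} imply $\omega\geq1$. As
$\kappa^{2\lambda+1}=Ln^{2\lambda}/(2\omega^2)$, the condition on $n$ gives
$5L\leq\kappa\leq n$, and hence $\kappa\leq k\leq\min\{2\kappa,n\}$. The
definition of $\kappa$ also gives
$\sqrt{L/\kappa}=\sqrt2\,\omega(\kappa/n)^\lambda$. The square bracket in
\eqref{eq:original} is therefore at most
\[
\big(\sqrt2+2\cdot4^{\lambda}\big)\,\omega\Big(\frac{\kappa}{n}\Big)^{\lambda}
\leq4^{\lambda+1}\,\omega^{\frac1{2\lambda+1}}
\Big(\frac Ln\Big)^{\frac{\lambda}{2\lambda+1}},
\]
and \eqref{eq:rate} follows since $8\cdot4^{\lambda+1}=2^{2\lambda+5}$.
\end{proof}

\subsubsection{On the choice of $k$}

In \eqref{eq:sharp} the noise level affects $s$ but not $h$, which suggests
using more neighbours when the noise is heavy. Replace $L$ by $L/b^2$ both in
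the definition of $\kappa$ and in the condition on $n$. The calculation above
then gives
\[
\Delta\leq2\big(\sqrt2+4^{\lambda}\big)\,\omega^{\frac1{2\lambda+1}}
\Big(\frac{L}{b^2n}\Big)^{\frac{\lambda}{2\lambda+1}} .
\]
In this bound the only cost of the noise is to reduce the sample size from $n$
to $b^2n$. The refinement is also within reach of the original argument, which
observes that the corrupted regression function has smoothness constant
$b\,\omega$ before bounding that constant by $\omega$.

\section{Discussion: Comparison with the original proof}

Three parts of the argument of \citet{reeve2019a} are no longer needed.

\paragraph{The $k$-th neighbour ball.}
Their Lemma 3.2 bounds the mass of a ball whose radius depends on the whole
sample. In a general metric space this calls for a quantile radius and two
continuity-of-measure arguments. Their Corollary 3.1 then transfers the bound to
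balls centred at sample points, and their Lemma 4.1 converts it into a bias
bound. In \eqref{eq:candidate} the ball is fixed by conditioning, and smoothness
itself shows that it is heavy. Atoms, ties and sample-point centres need no
separate treatment. The price is a union bound over $n$ candidates, which is
harmless because $k>16L$ whenever there is anything to prove.

\paragraph{The estimation of the noise probabilities.}
Their Theorem 4.2 is a two-sided bound for estimating a maximum. It is proved
with a further limiting argument and is applied twice. At a fixed test point,
however, only one direction of error in the threshold can do harm. One auxiliary
point $z$ and the chain \eqref{eq:chain} suffice. No limit is needed, since $z$
is chosen after $x$.

\paragraph{The ratio.}
Their Lemma 3.1, proved in an appendix, controls the error of
$(\estcorr-\hat p_0)/(1-\hat p_0-\hat p_1)$, under side conditions that keep the
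random denominator away from zero. The identity \eqref{eq:midrange} rescales by
the true $p_0$ and $p_1$. It holds for every sample, with no side condition and
no loss in the constants.

\medskip
The intermediate theorems of \citet{reeve2019a} on regression and on maximum
estimation have uses of their own, and their inconsistency result for standard
kNN is a separate matter. Our simplification concerns the risk bound.

\section{Conclusions}

The Robust kNN classifier is kNN regression thresholded at its own mid-range.
This rule is invariant under increasing affine maps, and class-conditional label
noise acts on the regression function by such a map. With this in hand, the fast
rates of Reeve and Kab\'an follow from one binomial tail bound, Hoeffding's
inequality and a pointwise comparison, under the original assumptions and with no
restriction on $k$.

\end{document}
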